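# The Sample Complexity of Ruling Out a Low-Entropy Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Common entropy has been proposed as a way to separate causation from spurious correlation: two variables are declared causally related if no hidden variable of entropy at most $\theta$ makes them independent. The existing guarantees assume that the joint distribution is known exactly. This paper determines how many samples the decision requires, for variables with $n$ states and the standard uniform model of causal mechanisms. For every constant $\theta>0$, the answer is $\Theta(n^{4/3}/\ln^{1/3}n)$. More generally, it is $\Theta(n^{4/3}(\theta/\ln n)^{1/3})$ for budgets up to a small multiple of $\ln n$. A polynomial-time test attains this rate, although common entropy is NP-hard to compute. For a budget $\alpha\ln n$ with any fixed $\alpha<1$, tested against an unconfounded causal link, the answer is $n^{2-\Theta(1-\alpha)}$. The confounder can be viewed as the code of a coupling with an entropy bottleneck.

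## 1 Introduction

Suppose two observed variables $X,Y\in[n]$ depend on each other only through a hidden confounder $T$. Their joint probability table $P$ then comes from a Markov chain $X\leftrightarrow T\leftrightarrow Y$. Every table arises in this way, by taking $T=X$, so the hypothesis has content only if $T$ is restricted. Kocaoglu et al. [2] restrict its entropy:

$$\mathcal N(\theta)=\{P:\ \text{there is a } T \text{ with } X\leftrightarrow T\leftrightarrow Y \text{ and } H(T)\le\theta\}.$$

The least such $\theta$ is the *common entropy* of $P$ [3]. We measure entropy in nats and write $L=\ln n$.

The competing hypothesis is that $X$ causes $Y$, possibly in the presence of a confounder $Z$ with a finite alphabet. In the *uniform generative model* of [2],

$$P(x,y)=\sum_z p_Z(z)\,p(x|z)\,q_{xz}(y),\tag{1}$$

where all the vectors $p(\cdot|z)$ and $q_{xz}$ are independent and uniform on the probability simplex. This is called the *triangle graph*. When $Z$ is constant, it is called the *direct graph*.

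> **Low-Entropy Confounder Testing**
>
> Given $s$ independent samples from $P$, answer correctly with probability at least $2/3$ in each of two cases:
>
> - **confounded**, for every $P\in\mathcal N(\theta)$;
> - **causal**, for $P$ drawn from (1), for every $p_Z$ with $H(Z)\le\kappa$.
>
> Let $s^*(n,\theta,\kappa)$ be the least $s$ for which this is possible.

The first requirement is worst-case, so the answer "causal" is evidence against every low-entropy confounder. As in [2], a low-entropy mediator cannot be told apart from a confounder.

Learning the whole table takes order $n^2$ samples, and deciding membership in $\mathcal N(\theta)$ is NP-hard even for a known table [4]. To our knowledge, no sample complexity bounds have been proved for this problem. We prove the following.

| Budget | Alternative | Sample complexity |
|---|---|---|
| $1/L\le\theta\le cL$ | triangle or direct graph, $\kappa$ fixed | $\Theta\big(n^{4/3}(\theta/L)^{1/3}\big)$ |
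| $\theta=\alpha L$, with $\alpha\in(0,1)$ fixed | direct graph | $n^{2-\Theta(1-\alpha)}$ |

Our starting point is that $\mathcal N(\theta)$ consists of the feasible couplings in the Minimum Entropy Coupling with Bottleneck problem of Ebrahimi, Chen and Khisti [1]. They split such a coupling into an encoder and a decoder by means of the inequality

$$I(X;T)+I(Y;T)\le I(X;Y)+\theta.\tag{2}$$

They use (2) to construct informative couplings. It can also be read as an obstruction: when $I(X;Y)$ is small, the encoder and decoder share a budget of about $\theta$. A code value that confines $(X,Y)$ to a rectangle $A\times B$ spends about $\ln(n/|A|)+\ln(n/|B|)$, so most of the mass must lie on rectangles of large area. The next lemma is a cell-by-cell analogue of this principle. We write $|M|$ for the sum of the entries of a nonnegative matrix.

**Lemma 1.** *Let $P\in\mathcal N(\theta)$, let $w_x\ge0$ be row weights, and let $m>1$ and $K\ge1$. Then*
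$$w_xP(x,y)=Q_{xy}+U_{xy}+F_{xy}$$
*for nonnegative matrices with these properties:*

1. *$Q$ is a nonnegative combination of indicators of rectangles of area at least $K$.*
2. *$|U|\le(\max_xw_x)\,\theta/\ln m$.*
3. *$F$ has at most $mK(1+L)$ nonzero entries.*

Section 3 turns this decomposition into an optimal test. The construction for the matching lower bound resembles a second idea from [1], which is to spend a small entropy budget by moving mass from a deterministic mapping into new code symbols. Section 4 treats budgets proportional to $L$. All proofs are in the appendix.

## 2 Related Work

**Common Entropy and Causal Inference.** Common entropy was introduced by Kumar, Li and El Gamal [3], and Bruno and Vaccaro [4] proved that computing it is NP-hard. The closest work to ours is that of Kocaoglu et al. [2]. Given the exact table, they prove identifiability for confounders of bounded cardinality, and for binary variables as the entropy budget tends to zero. They also propose an iterative heuristic, and conjecture that tables drawn from (1) have large common entropy. Our proofs do not assume this conjecture.

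Other constraints on the exact table appear in [5, 6]. The basic entropic constraint is $I(X;Y)\le H(T)$. It has little power for large budgets, because $\mathbb E\,I(X;Y)\le\ln2$ under (1). Finite-sample guarantees are known for the different task of orienting an edge, from low-entropy noise [7] or from interventions [8].

**Distribution Testing.** Testing independence in an $n\times n$ table at constant distance takes $\Theta(n)$ samples [9]. Conditional independence testing [10] requires the conditioning variable to be observed. Huang et al. [11] learn low-rank probability tables from a linear number of samples. An entropy budget does not bound the rank, and we show that this changes the exponent.

Several of our tools are standard. Poisson moment matching and unbiased polynomial estimators come from work on support size and entropy estimation [12, 13, 14], where Valiant and Valiant [13] also use Laguerre zeros. Rectangle and discrepancy arguments for information quantities appear in [15, 16].

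## 3 Testing Against an Entropy Bottleneck

**Theorem 1.** *For every $\kappa\ge0$ there is $c>0$ such that, uniformly over $1/L\le\theta\le cL$,*
$$s^*(n,\theta,\kappa)=\Theta_\kappa\!\left(n^{4/3}(\theta/L)^{1/3}\right).$$
*The upper bound is attained in polynomial time.*

The choice $\kappa=\theta=O(1)$ is the setting of [2] in which both hypotheses obey the same entropy bound.

### 3.1 Proposed Collision Test

A random causal mechanism makes the cells of the table uneven, while leaving every large rectangle balanced. By Lemma 1, a confounder with balanced rectangles can produce this unevenness only through a small amount of mass. That mass must be concentrated, so it causes triple collisions earlier than a causal mechanism does.

Below, $J$ is the all-ones matrix and $\|\cdot\|$ is the operator norm.

> **Algorithm 1: Collision Test**
>
> **Input:** $\kappa$, an integer $d$, and $s=4nd$ samples.
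>
> 1. Set $r=\lfloor n/12\rfloor$, $\gamma=\frac12e^{-100\kappa}$, $\delta=\sqrt{8L/d}$ and $\beta=\frac rn\binom d2$.
> 2. Let $I$ consist of the first $r$ rows that have at least $d$ samples. If there are fewer than $r$ such rows, return **confounded**.
> 3. Form the $r\times n$ count matrix $N$ from the first $d$ samples of each row in $I$.
> 4. Compute $\Gamma_2=\sum_{x,y}\binom{N_{xy}}2$ and $\Gamma_3=\sum_{x,y}\binom{N_{xy}}3$.
> 5. Return **causal** if $\|N/d-J/n\|\le\delta$, $\Gamma_2\ge(1+\gamma)\beta$ and $\Gamma_3=0$. Otherwise return **confounded**.

With $d$ a suitable multiple of $(\theta n/L)^{1/3}$, both error probabilities are below $1/10$. If the direction of the edge is unknown, the test can therefore be run on both orientations.

**Remark 1.** Suppose instead that the confounder is restricted to a fixed number of states. Then Algorithm 1 succeeds with $O(n\ln n)$ samples, as shown in Appendix A.3. Relaxing bounded cardinality to bounded entropy thus costs a factor of at least $n^{1/3-o(1)}$ in data.

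### 3.2 Hard Instances Around a Deterministic Mapping

Start from the constant code $T=0$, and move about an $\varepsilon$ fraction of each row to a new code symbol reserved for that row. This costs about $h(\varepsilon)+\varepsilon L$, where $h$ is the binary entropy. The decoder can place the moved mass freely, and we use that freedom to imitate the moments of a causal mechanism.

**Lemma 2.** *Fix $j\ge3$. Let $\varepsilon>0$ and $\varepsilon'=\varepsilon+n^{-1/2}\le1$. Let $\xi\ge1-\varepsilon$ be a bounded random variable with $\mathbb E\xi^i=i!$ for $1\le i<j$. Draw $p$ uniformly from the simplex, take independent copies $\xi_{xy}$ of $\xi$, and set*
$$P'(x,y)=p(x)\,\xi_{xy}\Big/\sum_{y'}\xi_{xy'}.$$

1. *With probability $1-o(1)$, $P'\in\mathcal N(h(\varepsilon')+\varepsilon'L)$.*
2. *For $s\ge nL^2$, consider the laws of $s$ samples from $P'$ and from the direct graph, each averaged over its random table. Their total variation distance is at most*
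$$C_j\,n^2(s/n^2)^j\,(1+\mathbb E\xi^j)+o(1).$$

Two moments can be matched with any $\varepsilon$, at the price of a third moment of order $1/\varepsilon$. This gives the lower bound in Theorem 1.

## 4 Application: Budgets Proportional to the Observed Entropy

Kocaoglu et al. [2] suggest the threshold $\alpha\min\{H(X),H(Y)\}$, and their experiments lead them to $\alpha=0.8$. Under the direct graph this threshold is $(\alpha+o(1))L$. Such a budget lets the confounder match more moments.

**Theorem 2.** *For every fixed $\alpha\in(0,1)$ and all large $n$,*
$$c_\alpha\,n^{2-2(1-\alpha)}\ \le\ s^*(n,\alpha L,0)\ \le\ n^{2-(1-\alpha)/72}.$$
*If $\alpha\ge1-1/k$ for an integer $k\ge2$, then $s^*=\Omega(n^{2-1/k})$. A polynomial-time test succeeds with $n^{2-(1-\alpha)^2/648}$ samples.*

Every $\alpha<1$ can therefore be tested while almost all cells of the table are still empty, but the exponent tends to $2$ as $\alpha\to1$. At $\alpha=0.8$, every valid test needs $\Omega(n^{1.8})$ samples.

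### 4.1 Method Description

**A polynomial that favors small cells.** Write $S_{xy}=nP(y|x)$. Under the direct graph, these entries are close to independent copies of $\zeta\sim\mathrm{Exp}(1)$. For each $k$, Appendix A.4 constructs a polynomial $W\ge0$ of degree $2k-2$ with

$$\mathbb EW(\zeta)=1,\qquad \mathbb E[\zeta W(\zeta)]=\eta:=\frac3{2k+1}.\tag{3}$$

Put $D_{xy}=W(S_{xy})-1$. Suppose $D$ averages to nearly zero on all large rectangles, while the mean of $W(S_{XY})$ under $P$ is about $\eta$. Then large rectangles can carry only about $\eta$ of the mass of $P$, which contradicts Lemma 1.

**Estimation.** If $N\sim\mathrm{Poi}(\rho S)$ and $f(S)=\sum_if_iS^i$, an unbiased estimator of $f(S)$ is

$$\hat f(N)=\sum_if_i\,\rho^{-i}N(N-1)\cdots(N-i+1).\tag{4}$$

We apply (4) to $W-1$, $(W-1)^2$ and $SW(S)$. A product of two distinct entries of $D$ is estimated by the product of their estimates.

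> **Algorithm 2: Polynomial Test**
>
> **Input:** $k$, $\rho=n^{-\tau}$, and $s=\lceil\rho n^2L\rceil$ samples.
>
> Let $I$ be the set of rows with at least $2\rho n$ samples. Form counts $N_{xy}$ on $I\times[n]$, using an independent $\mathrm{Poi}(\rho n)$ number of samples from each row. Return **causal** if and only if enough samples are available and all the following checks pass. Checks (b) to (d) are applied to the estimates.
>
> - **(a)** No row has more than $2sL^2/n$ samples, and every $N_{xy}\le L$.
> - **(b)** For every $x\in I$, $\frac1n\sum_yS_{xy}W(S_{xy})\le\eta+1/L$.
> - **(c)** Both $DD^\top/n$ and $D^\top D/n$ have diagonal entries at most $L$, and off-diagonal entries at most $n^{-1/4}$ in absolute value.
> - **(d)** On each rectangle with both sides at least $n^{1/4}$, the average of $D$ is at most $2/L$ in absolute value.

Check (d) is an exhaustive search. The polynomial-time version replaces (c) and (d) with a single bound on an operator norm.

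## 5 Conclusion

We determined the number of samples needed to rule out a low-entropy confounder, up to constant factors, for budgets up to a small multiple of $\ln n$. For a budget $\alpha\ln n$, we showed that the sample exponent falls short of $2$ by an amount of order $1-\alpha$.

Theorem 2 does not give the exact exponent at every $\alpha$, and its upper bound covers only the direct graph. It also remains open whether a polynomial-time test can achieve the exponent $2-\Theta(1-\alpha)$.

## A Mathematical Proofs

Throughout, $n$ is sufficiently large. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the hypotheses. The notation $\tilde O$ hides powers of $L$. Besides the scalar Chernoff and Hoeffding bounds, we use four standard facts.

**(F1)** A uniform point $q$ of the simplex is a normalized vector of independent exponentials. It satisfies $\mathbb Eq_y^i\le i!/n^i$ and $\mathbb E\|q\|_2^2=2/(n+1)$. The variables $q_y^2$ are negatively correlated, so $\operatorname{Var}(n\|q\|_2^2)\le24/n$.

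**(F2)** [17, Theorem 1.1] Let $M_x$ be independent positive semidefinite $n\times n$ matrices with $\|M_x\|\le R$ and $\|\sum_x\mathbb EM_x\|\le R$. Then $\Pr(\|\sum_xM_x\|\ge tR)\le n(e/t)^t$ for $t\ge e$.

**(F3)** [18, Theorem 4.4.5] Let a matrix have at most $n$ rows and columns, and independent centered entries bounded by $R$. Then its norm is $O(R\sqrt n)$ w.h.p.

**(F4)** [19] The Laguerre polynomials satisfy $\mathcal L_l^{(a+1)}=\sum_{i\le l}\mathcal L_i^{(a)}$. For $\zeta\sim\mathrm{Exp}(1)$,
$$\mathbb E[\mathcal L_i^{(0)}(\zeta)\mathcal L_l^{(0)}(\zeta)]=\mathbf 1_{i=l},\qquad \mathbb E[\zeta\mathcal L_i^{(1)}(\zeta)\mathcal L_l^{(1)}(\zeta)]=(i+1)\mathbf 1_{i=l}.$$
The polynomial $\mathcal L_k^{(0)}(t)=1-kt+\cdots$ has $k$ positive zeros. Gauss quadrature gives a probability distribution on these zeros whose first $2k-1$ moments equal those of $\zeta$.

We also use the elementary bound

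$$\Big|\frac1{|A||B|}\sum_{(x,y)\in A\times B}M_{xy}\Big|\le\frac{\|M\|}{\sqrt{|A||B|}}.\tag{5}$$

### A.1 Proof of Lemma 1

Write the weighted table as $\sum_tp_T(t)\,u_tv_t^\top$, where $u_t(x)=w_xP(x|t)$ and $v_t(y)=P(y|t)$. Let $U$ collect the terms with $p_T(t)<1/m$. By Markov's inequality applied to $-\ln p_T(T)$, these symbols have total probability at most $\theta/\ln m$. This proves property 2.

At most $m$ symbols remain. For each of them, order the rows and columns so that $u=u_t$ and $v=v_t$ are nonincreasing, and put $u(n+1)=v(n+1)=0$. Then
$$uv^\top=\sum_{i,l}\big(u(i)-u(i+1)\big)\big(v(l)-v(l+1)\big)\,\mathbf 1_{[i]\times[l]}.$$
All coefficients are nonnegative. Assign the terms with $il\ge K$ to $Q$, and the others to $F$. The latter are supported on $\{(i,l):il<K\}$, which has at most $\sum_{i\le n}K/i\le K(1+L)$ elements. Summing over the symbols proves property 3. ∎

### A.2 Proof of Lemma 2

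Let $\bar\xi_x=\frac1n\sum_y\xi_{xy}$. Since $j\ge3$, the variable $\xi$ has mean $1$ and variance $1$.

*Part 1.* The table $P'$ dominates the matrix with entries $(1-\varepsilon)p(x)/(n\bar\xi_x)$, which do not depend on $y$. By Jensen's inequality, this matrix has mass at least
$$\frac{1-\varepsilon}{\sum_xp(x)\bar\xi_x}.$$
The denominator has mean $1$ and variance $\mathbb E\|p\|_2^2/n\le2/n^2$. It is therefore at most $1+n^{-1/2}$ w.h.p., and then the mass is at least $1-\varepsilon'$.

Scale the matrix down to mass exactly $1-\varepsilon'$. Set $T=0$ on this part of $P'$, and $T=X$ on the remainder. Given $T=0$, the law of $(X,Y)$ is a product. Given any other value of $T$, the variable $X$ is constant. Hence $X\leftrightarrow T\leftrightarrow Y$, and $H(T)\le h(\varepsilon')+\varepsilon'L$.

*Part 2.* The direct graph is the same construction with $\zeta$ in place of $\xi$. The $X$-samples have the same law in both models, so we condition on them. Let $d_x$ be the number of samples in row $x$, and put $t_x=4(d_x+s/n)/n$.

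Consider auxiliary counts $\mathrm{Poi}(t_x\xi_{xy})$ in one model and $\mathrm{Poi}(t_x\zeta_{xy})$ in the other. We first show that these counts can simulate the samples.

An average of $n$ independent nonnegative variables with mean $1$ and second moment $2$ is below $1/2$ with probability at most $e^{-n/16}$. So, in both models, w.h.p. the total count in each row $x$ has conditional mean at least $2(d_x+L^2)$. By a Chernoff bound, w.h.p. every row $x$ then contains at least $d_x$ points.

List the points of each row in random order and keep the first $d_x$. Given the rates and the row total, these are independent draws from the normalized row. Thus one procedure, applied to the auxiliary counts, simulates either model up to total variation $o(1)$.

It remains to compare the auxiliary counts, which are independent across cells. For a set $B$ of integers, let $g(\lambda)=\Pr(\mathrm{Poi}(\lambda)\in B)$. Its $j$-th derivative is the expectation of a $j$-th finite difference of $\mathbf 1_B$, so $|g^{(j)}|\le2^j$. Taylor's theorem and the matching moments give
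$$|\mathbb Eg(t_x\xi)-\mathbb Eg(t_x\zeta)|\le\frac{(2t_x)^j}{j!}\big(\mathbb E\xi^j+j!\big).$$
By (F1), the $i$-th factorial moment of $d_x$ is at most $i!(s/n)^i$. Since $s\ge n$, this gives $\mathbb Et_x^j=O_j((s/n^2)^j)$. Summing over the $n^2$ cells and averaging over the $X$-samples completes the proof. ∎

### A.3 Proof of Theorem 1

**Lower bound.** Let $\varepsilon=\theta/(2L)$, and define
$$\xi=\begin{cases}1-\varepsilon&\text{with probability }1/(1+\varepsilon^2),\\ 1+1/\varepsilon&\text{with probability }\varepsilon^2/(1+\varepsilon^2).\end{cases}$$
Then $\mathbb E\xi=1$, $\mathbb E\xi^2=2$ and $\mathbb E\xi^3\le2(1+1/\varepsilon)$. Since $\varepsilon\ge1/(2L^2)$,
$$h(\varepsilon')+\varepsilon'L\le\varepsilon'\big(L+\ln(e/\varepsilon')\big)=(1+o(1))\,\theta/2\le\theta.$$
Apply Lemma 2 with $j=3$. The table $P'$ lies in $\mathcal N(\theta)$ w.h.p., and its samples are within total variation $O(s^3/(\varepsilon n^4))+o(1)$ of samples from the direct graph. A valid test requires distance at least $1/3-o(1)$. So no valid test exists when $s$ is a small multiple of $\varepsilon^{1/3}n^{4/3}$, and hence none exists for smaller $s$.

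**Upper bound.** Steps 1 to 4 hold for every $d$ with $12L\le d\le(0.6n)^{1/3}$.

*Step 1: the selected rows.* Let $p$ be the marginal of $X$. A row with $p(x)<1/(8n)$ receives at least $d$ samples with probability at most $e^{-d/6}$. A row with $p(x)\ge1/(2n)$ receives fewer than $d$ with probability at most $e^{-d/4}$. W.h.p. neither event happens for any row, and in particular

$$p(x)\ge1/(8n)\quad\text{for all }x\in I.\tag{6}$$

Under (1), convexity, (F1) and Chebyshev's inequality give, w.h.p.,
$$\|p\|_2^2\le\sum_zp_Z(z)\|p(\cdot|z)\|_2^2\le3/n.$$
The rows with $p(x)\ge1/(2n)$ carry mass at least $1/2$. By Cauchy–Schwarz there are at least $n/12$ of them, so line 2 of the algorithm finds $I$ w.h.p.

From now on, condition on the $X$-samples and assume that $I$ exists and satisfies (6). Given $P$, the rows of $N$ are independent multinomials.

*Step 2: collision counts.* On $I\times[n]$, put $\Pi_{xy}=P(y|x)$ and $S=n\Pi$. Let $\langle\cdot\rangle$ denote the average over these cells, with products taken entrywise. Then $\langle S\rangle=1$. Define
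$$V=\langle S(S-1)\rangle,\qquad M=\langle S^3\rangle,\qquad \mu=\frac r{n^2}\binom d3M.$$
Collision indicators on disjoint sets of samples are independent. Therefore, given $P$,

$$\mathbb E\Gamma_2=\beta(1+V),\qquad \operatorname{Var}\Gamma_2\le\beta(1+V)+6\mu,\qquad \mathbb E\Gamma_3=\mu.\tag{7}$$

Two overlapping triples involve three, four or five samples. Hence
$$\operatorname{Var}\Gamma_3\le\mu+O\Big(d^4\sum\Pi_{xy}^4+d^5\sum\Pi_{xy}^5\Big)\le\mu+O(\mu^{4/3}+\mu^{5/3}),$$
where we used $d^3\sum\Pi_{xy}^3=O(\mu)$ and the monotonicity of $\ell_p$ norms. By Chebyshev's inequality, there is an absolute constant $\mu_0\ge1$ such that

$$\mu\ge\mu_0\quad\Longrightarrow\quad\Pr(\Gamma_3=0)\le1/20.\tag{8}$$

*Step 3: causal tables pass.* Condition also on the joint law of $(X,Z)$. The rows $\Pi_x=\sum_zp(z|x)q_{xz}$ are then independent, and their laws are invariant under permutations of the columns.

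By convexity and (F1), $\mathbb E\|\Pi_x\|_3^3\le6/n^2$. Thus
$$\Pr(\Gamma_3>0)\le\mathbb E\mu\le\frac{d^3}{12n}\le\frac1{20}.$$

For the pair count, (F1) and the independence of the $q_{xz}$ give
$$\mathbb E\big[n\|\Pi_x\|_2^2-1\big]=\frac{n-1}{n+1}\sum_zp(z|x)^2\ge\frac{n-1}{n+1}\,e^{-H(Z|X=x)}.$$
By (6), the average of $H(Z|X=x)$ over $I$ is at most $8n\kappa/r\le100\kappa$. Jensen's inequality gives $\mathbb EV\ge2\gamma-o(1)$. Also $\|\Pi_x\|_2^4\le\|\Pi_x\|_3^3$, so $\operatorname{Var}V\le6/r$. Since $\mathbb EV\le1$, $\mathbb E\mu\le1$ and $\beta\to\infty$, (7) implies $\Gamma_2\ge(1+\gamma)\beta$ w.h.p.

For the spectral check, define the column vector $g_x=N_x/d-\mathbf 1/n$ if row $x$ has no count above $2$, and $g_x=0$ otherwise. Then $\|g_x\|_2^2\le2/d$. The coordinates of $g_x$ are exchangeable and sum to zero. Hence $\mathbb Eg_xg_x^\top$ is a multiple of the projection onto $\mathbf 1^\perp$, with norm at most $2/(d(n-1))$.

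Apply (F2) with $R=2/d$ and $t=4L$. It gives $\|\sum_xg_xg_x^\top\|\le\delta^2$ w.h.p. When $\Gamma_3=0$, this is exactly the spectral check. The total error probability is at most $1/20+o(1)$.

*Step 4: reduction for confounded tables.* Fix $P$. Suppose first that $\|\Pi-J/n\|>2\delta$, and let $u,v$ be top singular vectors of this matrix. The variable $u^\top(N/d-\Pi)v$ is centered, with variance at most
$$\frac1d\sum_xu_x^2\sum_y\Pi_{xy}v_y^2\le\frac1d.$$
So the spectral check passes with probability at most $1/(d\delta^2)=o(1)$.

If $\mu\ge\mu_0$, then (8) bounds the error by $1/20$. We may therefore assume

$$\|S-J\|\le2\delta n,\qquad \mu<\mu_0,\qquad\text{and hence}\quad M\le100\mu_0n/d^3.\tag{9}$$

It now suffices to prove $V\le\gamma/2+o(1)$, because (7) then gives $\Gamma_2<(1+\gamma)\beta$ w.h.p.

*Step 5: using the bottleneck.* Set
$$C_1=800^2\mu_0/\gamma^2,\qquad c=\frac1{2C_1},\qquad d=\big\lceil(C_1n\theta/L)^{1/3}\big\rceil.$$
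Then $n^{0.3}\le d\le(0.6n)^{1/3}$. By (9),
$$\|S-J\|\le n^{7/8},\qquad M\le\frac{100\mu_0L}{C_1\theta}=O(L^2).$$

Apply Lemma 1 with $w_x=(n/p(x))\mathbf 1_{x\in I}$, $m=n^{1/16}$ and $K=n^{15/8}$. By (6), $w_x\le8n^2$. We obtain $S=Q+U+F$, where $\langle U\rangle\le1600\,\theta/L$ and $F$ occupies a fraction $\phi=O(Ln^{-1/16})$ of the cells.

Each of $Q,U,F$ is at most $S$ entrywise. Using (5), Cauchy–Schwarz and Hölder's inequality, in that order,
$$\begin{aligned}
\langle Q(S-1)\rangle&\le\langle Q\rangle\,\|S-J\|/\sqrt K\le n^{-1/16},\\
\langle US\rangle&\le\sqrt{\langle U\rangle M}\le400\sqrt{\mu_0/C_1}=\gamma/2,\\
\langle FS\rangle&\le M^{2/3}\phi^{1/3}=o(1).
\end{aligned}$$
The three left-hand sides sum to at least $V$, so $V\le\gamma/2+o(1)$. The test uses $4nd=O_\kappa(n^{4/3}(\theta/L)^{1/3})$ samples. ∎

**Proof of Remark 1.** If $T$ has at most $k$ states, then $\Pi-J/n$ has rank at most $k+1$. In place of Step 5, use (9) to get
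$$V=\frac nr\|\Pi-J/n\|_F^2\le\frac nr(k+1)\,4\delta^2=O(kL/d).$$
This is at most $\gamma/2$ for a suitable $d=O_\kappa(kL)$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Suppose $\alpha\ge1-1/k$ with $k\ge2$, and let $\xi$ have the quadrature distribution from (F4). The reciprocals of the zeros of $\mathcal L_k^{(0)}$ sum to $k$, so the smallest zero $t_1$ exceeds $1/k$. Also $t_1<\mathbb E\xi=1$.

Apply Lemma 2 with $\varepsilon=1-t_1<\alpha$ and $j=2k$. Then $P'\in\mathcal N(\alpha L)$ w.h.p., and the total variation distance is $O_k(n^2(s/n^2)^{2k})+o(1)$. Hence $s^*=\Omega(n^{2-1/k})$.

For $\alpha\ge1/2$, take $k=\lfloor1/(1-\alpha)\rfloor$, which satisfies $1/k\le2(1-\alpha)$. For $\alpha<1/2$, the claimed exponent is below $1$, and the bound follows from Theorem 1 and monotonicity in $\theta$.

**Upper bound.** Run Algorithm 2 with
$$k=\lceil2/(1-\alpha)\rceil,\qquad \tau=\frac1{24k},$$
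and put $b=n^{2k\tau}=n^{1/12}$. Since $k<3/(1-\alpha)$, the test uses at most $n^{2-(1-\alpha)/72}$ samples.

*Step 1: the polynomial.* Let
$$f=\sum_{i=0}^{k-1}\mathcal L_i^{(1)}=\sum_{i=0}^{k-1}(k-i)\mathcal L_i^{(0)}.$$
By (F4), $\mathbb Ef(\zeta)^2=k(k+1)(2k+1)/6$ and $\mathbb E[\zeta f(\zeta)^2]=k(k+1)/2$. So $W=f^2/\mathbb Ef(\zeta)^2$ satisfies (3).

*Step 2: accuracy of the estimates.* W.h.p., every row with $p(x)\ge4/(nL)$ belongs to $I$, and so $p(I)\ge1-4/L$. Condition on the $X$-samples. All the Poisson requests can be met w.h.p. Up to an $o(1)$ change in probability, we may therefore treat the $N_{xy}$ as independent $\mathrm{Poi}(\rho S_{xy})$ variables.

Check (a) fails w.h.p. unless

$$\max_xp(x)\le4L^2/n\qquad\text{and}\qquad\max_{x\in I,\,y}\rho S_{xy}\le2L.\tag{10}$$

Assume (10), and truncate the counts at $\lfloor L^2\rfloor$. This changes the data with probability $n^{-\omega(1)}$. By Cauchy–Schwarz, it changes the mean of each estimator by $n^{-\omega(1)}$.

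After truncation, the cell estimates of $W-1$ and $SW$ are $O((L^2/\rho)^{2k-1})=o(b)$ in absolute value. The estimates of squares and products of entries of $D$ are $o(b^2)$. Each statistic in (b) and (c) is $1/n$ times a sum of at most $n$ independent terms. By Hoeffding's inequality and a union bound, w.h.p. they all have error at most $b^2L/\sqrt n=Ln^{-1/3}$.

For (d), there are at most $n^{i+l}$ rectangles of shape $i\times l$. Each has error above $1/L$ with probability at most $2\exp(-il/(b^2L^2))$. When $i,l\ge n^{1/4}=b^3$, we have $il\ge b^3(i+l)/2$. A union bound shows that w.h.p. all these errors are at most $1/L$.

*Step 3: causal tables pass.* Write $S_{xy}=\zeta_{xy}/\bar\zeta_x$, where $\bar\zeta_x$ is the row average and the exponentials are independent of $I$. W.h.p.,
$$\max_xp(x)\le3L/n,\qquad \max_{x,y}\zeta_{xy}\le3L,\qquad \max_x|\bar\zeta_x-1|\le L/\sqrt n.$$
Hence (10) holds, and (a) passes w.h.p. Moreover, replacing $S_{xy}$ by $\zeta_{xy}$ changes any fixed polynomial by $\tilde O(n^{-1/2})$.

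The variables $W(\zeta_{xy})-1$ are independent and centered. Truncate the exponentials at $L^2$ and apply Hoeffding's inequality with the same union bounds as in Step 2. The summands now have size $\tilde O(1)$. W.h.p., the true values of the tested quantities satisfy:

- the row averages in (b) equal $\eta+\tilde O(n^{-1/2})$;
- the entries in (c) are $O(1)$ on the diagonal and $\tilde O(n^{-1/2})$ off it;
- the rectangle averages in (d) are $\tilde O(n^{-1/8})$.

By Step 2, all the checks pass w.h.p.

*Step 4: confounded tables fail.* Let $P\in\mathcal N(\alpha L)$. Suppose that (10) and the high-probability conclusions of Step 2 hold, and that all the checks pass. We derive a contradiction.

We first claim that $D$ has average at most $3/L$ in absolute value on every rectangle $A\times B\subseteq I\times[n]$ of area at least $K=nL^3$. If both sides are at least $n^{1/4}$, this follows from (d). If $|A|<n^{1/4}$, then (c) gives
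$$\|D^\top\mathbf 1_A\|_2^2\le n\big(2L|A|+2n^{-1/4}|A|^2\big)\le4Ln|A|.$$
By Cauchy–Schwarz, the absolute value of the average is at most $2\sqrt{Ln/(|A||B|)}\le2/L$. The case $|B|<n^{1/4}$ is symmetric, which proves the claim.

Apply Lemma 1 with $w=\mathbf 1_I$, this $K$, and $m=n^{1-2\tau}$. By (10), every entry of $P$ in the rows $I$ is at most $8L^3n^{\tau-2}$. Therefore
$$|F|\le mK(1+L)\cdot8L^3n^{\tau-2}=\tilde O(n^{-\tau}).$$
Since $\alpha\le1-2/k$,
$$|U|\le\frac{\alpha}{1-1/(12k)}\le1-\frac2k+\frac1{6k}.$$
As $|Q|+|U|+|F|=p(I)\ge1-4/L$, it follows that

$$|Q|\ge\frac{11}{6k}-o(1).\tag{11}$$

On the other hand, the claim, the inequalities $W\ge0$ and $Q\le P$, and check (b) give
$$\Big(1-\frac3L\Big)|Q|\le\sum_{x\in I,\,y}Q_{xy}W(S_{xy})\le\sum_{x\in I}p(x)\,\frac1n\sum_yS_{xy}W(S_{xy})\le\eta+\frac2L.$$
Since $\eta<3/(2k)$, this contradicts (11).

*Step 5: polynomial time.* Keep $k$, and now take $\tau=1/(72k^2)>(1-\alpha)^2/648$ and $b=n^{2k\tau}$. Let $\hat D$ be the entrywise estimate of $D$. Replace checks (c) and (d) by the single check $\|\hat D\|\le b\sqrt n$.

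The analysis of (a) and (b) is unchanged. Under (10), the truncation in Step 2 and (F3) give $\|\hat D-D\|=o(b\sqrt n)$ w.h.p.

Under the direct graph, (F3) applied after truncation bounds the norm of the matrix $(W(\zeta_{xy})-1)$ by $\tilde O(\sqrt n)$. The entrywise correction from Step 3 has Frobenius norm $\tilde O(\sqrt n)$. So the new check passes w.h.p.

For $P\in\mathcal N(\alpha L)$, passing implies $\|D\|\le2b\sqrt n$. By (5), the claim in Step 4 then holds with $K=nb^2L^3$. Take
$$m=n^{1-2\tau}/b^2\ge n^{1-1/(12k)}.$$
The product $mK$ has the same form as before, so the bounds on $|F|$ and $|U|$ still hold, and the same contradiction follows. ∎
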